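# A Short Proof of the Exactness of the Penalty Model PenC for Optimization Problems with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Xiao, Liu and Yuan introduced the smooth penalty model PenC for optimization over the Stiefel manifold. Their main theorem says that, on a ball and above an explicit threshold for the penalty parameter, every second-order stationary point of PenC is feasible and second-order stationary for the original problem. We give a short, self-contained proof under a weaker condition on the parameter. Feasibility follows from three inequalities, obtained by moving the point toward the origin, along its last singular pair, and toward its polar factor. The multiplier is never differentiated, and no Hessian of the penalty function or classification of its first-order stationary points is needed.

**Keywords** orthogonality constraint, Stiefel manifold, exact penalty function, polar decomposition

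**Mathematics Subject Classification (2010)** 15A18, 65K05, 90C30

## 1 Introduction

The problem behind this paper is the minimization of a function over matrices with orthonormal columns,

$$\min_{X\in\mathbb R^{n\times p}}\ f(X)\qquad\text{s.t.}\quad X^\top X=I_p, \tag{1.1}$$

where $1\le p\le n$. Its feasible set is the Stiefel manifold $\mathcal S_{n,p}$. Instances include Kohn–Sham energy minimization and unsupervised feature selection [8]. The following condition is always in force.

**Assumption 1 (blanket assumption)** *The function $f:\mathbb R^{n\times p}\to\mathbb R$ has a locally Lipschitz gradient.*

Write $\Phi(A):=\frac12(A+A^\top)$ and $\Lambda(X):=\Phi(X^\top\nabla f(X))$. The merit function of Gao, Liu and Yuan [2], a variant of Fletcher's penalty function [1], is $h:=\tilde h+\beta q$, where

$$\tilde h(X):=f(X)-\tfrac12\langle\Lambda(X),X^\top X-I_p\rangle,\qquad q(X):=\tfrac14\|X^\top X-I_p\|_{\mathrm F}^2 .$$

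Xiao, Liu and Yuan [8] replace (1.1) by

$$\min_{X\in\mathcal M}\ h(X), \tag{PenC}$$

where $\mathcal M\supset\mathcal S_{n,p}$ is compact and convex. Their main result [8, Theorem 2] concerns the ball $\mathcal M=\mathcal B_K:=\{X:\|X\|_{\mathrm F}\le K\}$ with $K>\sqrt p$. It assumes that $f$ has a locally Lipschitz Hessian and that

$$\beta\ge\max\Big\{2(M_0+M_1),\ 2pL_1,\ 6M_1+3\sqrt2L_1,\ 2L_2+1,\ \tfrac{6L_2+12KM_2+1}{5}\Big\}, \tag{1.2}$$

with the constants recalled in Section 3. The conclusion is that every second-order stationary point of PenC lies on $\mathcal S_{n,p}$ and is second-order stationary for (1.1).

### 1.1 Existing methods

The proof in [8] starts with the first-order stationary points. It bounds their spectral norm (Lemma 1), deduces that $-X(X^\top X-I_p)$ is a feasible direction (Lemma 2), and uses that direction to show that the infeasible ones have a small singular value (Theorem 1). Negative curvature is then found along a line if the point is interior, and along a curve on the sphere otherwise. Finally, a formula for $\nabla^2h$ (Proposition 1) transfers the second-order condition to (1.1).

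We know of no other proof of this theorem. The closest later argument is that of Xiao and Liu [6] for the unconstrained model ExPen, in which $\tilde h$ is replaced by $f(\frac32X-\frac12XX^\top X)$. There is no boundary to treat, but the plan is the same: explicit derivative formulas, a spectral norm bound, a trace identity for the direction $X(X^\top X-I_p)$, and negative curvature. The work on generalized Stiefel manifolds in [4, 5] is built on the same direction. For general equality constraints, the results in [3, 7] apply in regions where the constraint Jacobian has full rank, which excludes part of $\mathcal B_K$.

### 1.2 Contributions

We prove the theorem under the condition

$$\beta>\max\{2L_2,\ \tfrac32KM_2\}, \tag{1.3}$$

which follows from the last two entries of (1.2). The other three entries are therefore unnecessary.

Two observations shorten the proof. First, stationarity in the direction of the origin puts any point with a small singular value inside the ball, so the boundary case disappears. Second, the direction from $X$ to its polar factor $P$ is automatically feasible and is orthogonal to $\nabla\tilde h(P)$. One Lipschitz estimate in this direction replaces the whole first-order analysis.

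Several ingredients come from earlier work. The curvature test along the last singular pair, with the cutoff $1/6$, is from [8] and [6, Theorem 3.2]. The orthogonality just mentioned occurs in [8, Proposition 2], where it justifies a postprocessing step. A lower bound on $\langle\nabla q(X),X-P\rangle$ near the manifold is the restricted secant inequality of Zhang et al. [9, Lemma 1]. What we add is the removal of the boundary case and the use of the polar direction to prove exactness.

### 1.3 Organization

Section 2 contains the definitions and the only lemma. Section 3 proves the theorem, followed by its converse and the equality of the global minimizers. Section 4 concludes. Appendix A, which the main proof does not use, gives a direct proof of the first-order result [8, Theorem 1].

### 1.4 Notation

We use $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, the Frobenius norm $\|\cdot\|_{\mathrm F}$ and the spectral norm $\|\cdot\|_2$. A reduced singular value decomposition is written $X=U\Sigma V^\top=\sum_{i=1}^p\sigma_iu_iv_i^\top$, with $U\in\mathcal S_{n,p}$, $V\in\mathcal S_{p,p}$ and $\sigma_1\ge\dots\ge\sigma_p\ge0$. We call $P=UV^\top\in\mathcal S_{n,p}$ a polar factor of $X$.

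## 2 Preliminaries

### 2.1 Optimality conditions

We use the smoothness hypothesis and the notions of stationarity of [8].

**Assumption 2** *The Hessian of $f$ exists everywhere and is locally Lipschitz.*

**Definition 1** *A point $X\in\mathcal S_{n,p}$ is first-order stationary for (1.1) if $\nabla f(X)=X\Lambda(X)$. It is second-order stationary if, in addition,*

$$\langle Y,\nabla^2f(X)[Y]\rangle-\langle\Lambda(X),Y^\top Y\rangle\ge0\quad\text{for all }Y\in\mathcal T(X):=\{Y:\Phi(X^\top Y)=0\}. \tag{2.1}$$

**Definition 2** *A point $X\in\mathcal M$ is first-order stationary for PenC if $\liminf_{t\to0^+}(h(X+tD)-h(X))/t\ge0$ for every $D$ in the tangent cone of $\mathcal M$ at $X$. It is second-order stationary if, in addition,*

$$\liminf_{\mathcal M\ni Z\to X}\frac{h(Z)-h(X)}{\|Z-X\|_{\mathrm F}^2}\ge0. \tag{2.2}$$

Under Assumption 2, $h$ is continuously differentiable. Since $\mathcal M$ is convex, a first-order stationary point then satisfies

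$$\langle\nabla h(X),X-Z\rangle\le0\quad\text{for all }Z\in\mathcal M. \tag{2.3}$$

In particular, $\nabla h(X)=0$ if $X$ is an interior point.

### 2.2 Motivation

The penalty term is explicit in the singular values:

$$q(X)=\tfrac14\sum_i(\sigma_i^2-1)^2,\qquad \nabla q(X)=X(X^\top X-I_p)=\sum_i\sigma_i(\sigma_i^2-1)u_iv_i^\top. \tag{2.4}$$

The gradient of $\tilde h$ is complicated at a general point but simple on the manifold, so we compute it only there.

**Lemma 1** *At every $P\in\mathcal S_{n,p}$, both $h$ and $\tilde h$ are differentiable, and*

$$\nabla h(P)=\nabla\tilde h(P)=\nabla f(P)-P\Lambda(P)\in\mathcal T(P).$$

*If $P$ is a polar factor of $X$, then $\langle\nabla\tilde h(P),X-P\rangle=0$.*

*Proof* The gradient formula follows from $(P+D)^\top(P+D)-I_p=2\Phi(P^\top D)+D^\top D$ and the continuity of $\Lambda$. The matrix $P^\top\nabla\tilde h(P)$ is the skew-symmetric part of $P^\top\nabla f(P)$. Hence $\nabla\tilde h(P)$ lies in $\mathcal T(P)$ and is orthogonal to $PS$ for every symmetric $S$. Finally, $X-P=PS$ with $S=V(\Sigma-I_p)V^\top$. ∎

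## 3 Model Analysis

In this section Assumption 2 holds and $\mathcal M=\mathcal B_K$. We need two of the constants of [8]:

- $M_2:=\sup_{X\in\mathcal M}\max\{1,\|\nabla\tilde h(X)\|_{\mathrm F}\}$;
- $L_2:=\sup_{X\in\mathcal M,\,Y\ne0}\ \limsup_{t\to0^+}\|\nabla\tilde h(X+tY)-\nabla\tilde h(X)\|_{\mathrm F}/\|tY\|_{\mathrm F}$.

The other constants in (1.2) play no role in this section. Namely, $M_0$, $M_1$ and $L_1$ are the least numbers that are at least $1$ and bound $\|\nabla f(X)\|_{\mathrm F}$, $\|\Lambda(X)\|_{\mathrm F}$ and $\|\Lambda(X)-\Lambda(Z)\|_2/\|X-Z\|_2$ on $\mathcal M$, respectively.

The map $\nabla\tilde h$ is locally Lipschitz. Integrating its derivative along segments shows that it is $L_2$-Lipschitz on $\mathcal M$, and hence

$$|\tilde h(Z)-\tilde h(X)-\langle\nabla\tilde h(X),Z-X\rangle|\le\tfrac{L_2}2\|Z-X\|_{\mathrm F}^2\qquad(X,Z\in\mathcal M). \tag{3.1}$$

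**Theorem 1** *Let Assumption 2 hold, let $\mathcal M=\mathcal B_K$ with $K>\sqrt p$, and let $\beta>\max\{2L_2,\frac32KM_2\}$. Then every second-order stationary point $X$ of PenC satisfies $X^\top X=I_p$ and is a second-order stationary point of (1.1).*

*Proof* **Step 1: $\sigma_p^2>\frac16$.** Suppose not, so that $(\sigma_p^2-1)^2\ge\frac{25}{36}>\frac23$. Take $Z=0$ in (2.3), and use (2.4) with $\sigma^2(\sigma^2-1)=(\sigma^2-1)^2+\sigma^2-1$:

$$0\ge\langle\nabla h(X),X\rangle\ge\beta\Big(\sum_i(\sigma_i^2-1)^2+\|X\|_{\mathrm F}^2-p\Big)-KM_2>\beta\big(\|X\|_{\mathrm F}^2-p\big). \tag{3.2}$$

Thus $X$ is interior to $\mathcal B_K$, and $\nabla h(X)=0$. Adding $tu_pv_p^\top$ to $X$ replaces $\sigma_p$ by $\sigma_p+t$ in the formula for $q$. Together with (3.1), this gives, for small $t>0$,

$$h(X+tu_pv_p^\top)-h(X)\le\tfrac{t^2}2\big(L_2+\beta(3\sigma_p^2-1)\big)+O(t^3). \tag{3.3}$$

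Since $L_2+\beta(3\sigma_p^2-1)\le L_2-\beta/2<0$, this contradicts (2.2).

**Step 2: $X$ equals its polar factor $P$.** By Step 1, $\sigma_i^2+\sigma_i>\frac16+\frac13=\frac12$ for all $i$. Take $Z=P$ in (2.3). By Lemma 1, (2.4) and $X-P=\sum_i(\sigma_i-1)u_iv_i^\top$,

$$0\ge\langle\nabla\tilde h(X)-\nabla\tilde h(P),X-P\rangle+\beta\sum_i(\sigma_i^2+\sigma_i)(\sigma_i-1)^2\ge\big(\tfrac\beta2-L_2\big)\|X-P\|_{\mathrm F}^2. \tag{3.4}$$

Hence $X=P\in\mathcal S_{n,p}$.

**Step 3: stationarity for (1.1).** Now $\|X\|_{\mathrm F}=\sqrt p<K$, so $\nabla h(X)=0$. By Lemma 1 this says $\nabla f(X)=X\Lambda(X)$. For $Y\in\mathcal T(X)$ we then have $\langle\nabla f(X),Y\rangle=0$ and $(X+tY)^\top(X+tY)-I_p=t^2Y^\top Y$. Substituting into the definition of $h$ yields

$$h(X+tY)-h(X)=\tfrac{t^2}2\Big(\langle Y,\nabla^2f(X)[Y]\rangle-\langle\Lambda(X),Y^\top Y\rangle\Big)+o(t^2).$$

So (2.2) implies (2.1). ∎

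Since (1.2) implies (1.3), this proves [8, Theorem 2] in full. Table 1 compares the ingredients of the proofs.

| Ingredient | PenC [8] | ExPen [6] | This paper |
|---|---|---|---|
| Hessian of the penalty function | Proposition 1 | Proposition 2.9 | not needed |
| Bound on $\sigma_1$ | Lemma 1 | Proposition 2.11 | not needed |
| Analysis of the direction $X(X^\top X-I_p)$ | Lemma 2, Theorem 1 | Lemma 2.10, Theorem 3.1 | replaced by (3.4) |
| Curvature on the sphere | Theorem 2 | no ball in the model | replaced by (3.2) |
| Curvature along $u_pv_p^\top$ | Theorem 2 | Theorem 3.2 | (3.3) |

Table 1: Ingredients of the exactness proofs.

**Remark 1** *The boundary argument in [8] chooses a unit vector orthogonal to the columns of $X$, which need not exist when $n=p$. The Hessian formula there is stated for three times continuously differentiable $f$. The proof above covers $n=p$ and uses only Assumption 2.*

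**Remark 2** *Steps 1 and 2 use only that $\nabla\tilde h$ is bounded, Lipschitz, and tangent to $\mathcal S_{n,p}$ at feasible points. They therefore apply unchanged to the ExPen function on $\mathcal B_K$, with its own constants $L_2$ and $M_2$.*

The same lemma gives the reverse implication. Inequality (3.5) below is a variant of [8, Proposition 2], and converses for other penalty functions appear in [4–7].

**Corollary 1** *Under the hypotheses of Theorem 1, PenC and (1.1) have the same global minimizers and the same second-order stationary points.*

*Proof* Let $Z\in\mathcal B_K$ have polar factor $P$. Since $|\sigma^2-1|\ge|\sigma-1|$ for $\sigma\ge0$, we have $q(Z)\ge\frac14\|Z-P\|_{\mathrm F}^2$. Lemma 1 and (3.1) then give

$$h(Z)\ge f(P)+\tfrac{\beta-2L_2}4\|Z-P\|_{\mathrm F}^2. \tag{3.5}$$

As $h=f$ on $\mathcal S_{n,p}$, the global minimizers coincide.

Let $X$ be second-order stationary for (1.1). Then $\nabla h(X)=0$ by Lemma 1. On $\mathcal S_{n,p}$, the function $f$ agrees with $W\mapsto f(W)-\frac12\langle\Lambda(X),W^\top W-I_p\rangle$. At $X$ this function has zero gradient, and its Hessian is the quadratic form in (2.1). As $P\to X$ in $\mathcal S_{n,p}$, all limit points of $(P-X)/\|P-X\|_{\mathrm F}$ lie in $\mathcal T(X)$, so

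$$f(P)\ge f(X)-o(\|P-X\|_{\mathrm F}^2).$$

A polar factor $P$ of $Z$ is a nearest point of $\mathcal S_{n,p}$ to $Z$, so $\|P-X\|_{\mathrm F}\le2\|Z-X\|_{\mathrm F}$. Now (3.5) gives (2.2). The other inclusion is Theorem 1. ∎

## 4 Conclusion

The exactness of PenC on a ball rests on one structural fact: the gradient of $\tilde h$ is tangent to the Stiefel manifold at feasible points. Given this fact, feasibility of the second-order stationary points follows from the three inequalities (3.2)–(3.4), and the threshold (1.2) can be lowered to (1.3). The convergence results for the algorithms PenCF and PenCS in [8] are separate statements and are not treated here.

## Appendix A

Here $\mathcal M$ is any compact convex set containing $\mathcal S_{n,p}$, and only Assumption 1 is required. The following result contains [8, Theorem 1], which assumes $\beta\ge\max\{2(M_0+M_1),2pL_1\}$ and has $\sqrt2L_1$ in place of $L_1$ in its conclusion. The proof uses a truncated polar direction. As in [8], it freezes the multiplier and estimates the resulting error.

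**Proposition 1** *Let $\beta\ge M_1+pL_1/2$, and let $X$ be first-order stationary for PenC. Then $X$ is first-order stationary for (1.1), or $\sigma_p^2\le(2M_1+L_1)/(2\beta)$.*

*Proof* Suppose first that $X\in\mathcal S_{n,p}$. By Lemma 1, $-\nabla h(X)$ is tangent to $\mathcal S_{n,p}$, and hence lies in the tangent cone of $\mathcal M$. Stationarity forces $\nabla h(X)=0$, that is, $\nabla f(X)=X\Lambda(X)$.

Now suppose, for a contradiction, that $X\notin\mathcal S_{n,p}$ and $\beta\sigma_p^2>M_1+L_1/2$. Put $c_i:=\sigma_i^2-1$ and $w_i:=\beta\sigma_i-M_1/\sigma_i$. Then $w_i>L_1/2$ if $\sigma_i\le1$, and $w_i>\beta-M_1\ge pL_1/2$ if $\sigma_i>1$.

Let $\rho:=\sigma_1-1$ if $\sigma_1>1$. Otherwise let $\rho$ be the least positive number among the $1-\sigma_i$. Define

$$d_i:=\min\{\rho,1-\sigma_i\},\qquad D:=\sum_id_iu_iv_i^\top .$$

Then $|d_i|=\min\{\rho,|\sigma_i-1|\}$ and $c_id_i\le0$. Since $\sigma_i+d_i\in[0,1]$, the matrix $X+D$ is a convex combination of the feasible matrices $\sum_i\pm u_iv_i^\top$, and so belongs to $\mathcal M$.

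Let $g_i:=u_i^\top\nabla f(X)v_i$, so that $\sigma_ig_i=v_i^\top\Lambda(X)v_i\le M_1$. With the multiplier frozen at $\Lambda(X)$, the derivative of $h(X+tD)$ at $t=0$ is

$$\langle\nabla f(X)-X\Lambda(X)+\beta\nabla q(X),D\rangle=\sum_ic_id_i(\beta\sigma_i-g_i)\le-\sum_i|c_i||d_i|w_i .$$

For $t\in[0,1]$ we have $\|\Lambda(X+tD)-\Lambda(X)\|_2\le tL_1\rho$. Freezing the multiplier therefore changes $h(X+tD)$ by at most $\frac12tL_1\rho\sum_i|(\sigma_i+td_i)^2-1|$. Stationarity along $D$ gives

$$\sum_i|c_i|\big(|d_i|w_i-\tfrac12L_1\rho\big)\le0. \tag{A.1}$$

If $\sigma_1\le1$, then $|d_i|=\rho$ whenever $c_i\ne0$, so the sum is positive.

If $\sigma_1>1$, the first term exceeds $\frac12(p-1)c_1L_1\rho$. Another term can be negative only if $|\sigma_i-1|<\rho$. In that case $|c_i|\le c_1$, and the term is at least $-\frac12c_1L_1\rho$. The sum is again positive.

Both cases contradict (A.1). ∎
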